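\documentclass[smallextended,natbib]{svjour3}
\smartqed
\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}

\begin{document}

\title{When Reciprocation Stabilizes Matching: \\ A Re-entrant Phase Transition in Random Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Liu and Chiu proposed that an agent's merit score for a partner should combine its own opinion with the partner's interest, the latter weighted by a \emph{reciprocating factor} $\alpha$. We study the effect on the set of stable matchings in a one-to-one market with $n$ agents on each side, where initial scores are independent and uniform and both sides mix them linearly. Let $D_n$ be the number of agents on one side with more than one stable partner. It is known that $\Ex D_n\sim n$ at $\alpha=0$ and that $D_n=0$ at $\alpha=1/2$. We prove that the passage between these extremes is not monotone, and that it contains a sharp phase transition at an explicit constant $\alpha^*=0.2162\ldots$. For fixed $\alpha\in(\alpha^*,1/2)$, $\Ex D_n$ is at most polylogarithmic in $n$. For $\alpha\in[1/5,\alpha^*)$ it equals $n^{\theta+o(1)}$, and we determine the exponent $\theta>0$ exactly. For every sufficiently small fixed $\alpha>0$ it is again at most polylogarithmic. The same three regimes govern the number of agents displaced when one agent leaves. The proof follows a rejection chain through all cost scales of the market, and rests on a rigidity theorem for a pair of nonlocal logistic equations. The factors between the small range and $1/5$ are left open.
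\end{abstract}

\section{Introduction}
A two-sided market always has a stable matching \citep{GS}, but it may have many. When it does, the clearinghouse has to favor one side, and agents on the other side can profit from misreporting. Real markets often have an almost unique stable matching \citep{RP}. By contrast, in a balanced market with independent random preferences almost every agent has several stable partners \citep{KMP}. Much work has gone into finding the features of a market that close this gap.

One candidate is that people like those who like them. Motivated by college admissions in Hong Kong, \citet{LC} formalized this as \emph{reciprocating preference}. An agent gives weight $1-\alpha$ to its own evaluation of a partner and weight $\alpha$ to the partner's interest, and the deferred acceptance (DA) algorithm is run on the resulting lists. They extended the model to the marriage problem, where both sides reciprocate, but did not analyze that extension.

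It is natural to expect that reciprocation steadily shrinks the set of stable matchings. As $\alpha$ rises from $0$ to $1/2$, the two members of each pair agree more and more about the value of their match, and under full agreement the stable matching is unique.

We show that this expectation fails in the basic random version of the model. There are $n$ students and $n$ colleges with one seat each, initial scores are independent and uniform, and a partner's interest is measured by its initial score. Table~\ref{tab} summarizes the results. A small amount of reciprocation already leaves only polylogarithmically many agents with several stable partners. At $\alpha=0.2$, the value that Liu and Chiu use as their example, the expected number is a power of $n$. It becomes polylogarithmic again exactly when $\alpha$ passes $\alpha^*=0.2162\ldots$.

\begin{table}[htbp]
\centering
\caption{Expected Number of Colleges with Several Stable Partners, for Fixed $\alpha$}\label{tab}
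\begin{tabular}{lll}
FACTOR & EXPECTED NUMBER & SOURCE\\ \hline
$\alpha=0$ & $(1-o(1))n$ & \citet{KMP}\\
$0<\alpha\le\alpha_0$ (a small constant) & at most polylogarithmic & this paper\\
$\alpha_0<\alpha<1/5$ & not determined here & \\
$1/5\le\alpha<\alpha^*$ & $n^{\theta+o(1)}$, with explicit $\theta>0$ & this paper\\
$\alpha=\alpha^*$ & at most $n^{o(1)}$ & this paper\\
$\alpha^*<\alpha<1/2$ & at most polylogarithmic & this paper\\
$\alpha=1/2$ & $0$ & see \citet{ADS}
\end{tabular}
\end{table}

Section~\ref{sec:model} defines the model and Section~\ref{sec:main} states the main results. Section~\ref{sec:chain} presents the three structural properties behind them. Section~\ref{sec:disc} discusses scope and related work, and Section~\ref{sec:concl} concludes. The proofs are in the appendices.

\section{Mutual Reciprocation: A Random Model of Stable Matching}\label{sec:model}
There are $n$ students and $n$ colleges. Each college has quota one, and all pairs are acceptable. Student $s$ gives college $c$ an initial score $f_s(c)$, and $c$ gives $s$ an initial score $f_c(s)$. All $2n^2$ scores are independent and uniform on $[0,1]$. Agents rank their partners by the \emph{merit scores}
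\begin{align*}
mrt_s(c)&=(1-\alpha_S)f_s(c)+\alpha_S f_c(s),\\
mrt_c(s)&=(1-\alpha_C)f_c(s)+\alpha_C f_s(c).
\end{align*}
The factors $\alpha_S,\alpha_C>0$ satisfy $\alpha_S+\alpha_C<1$ and stay fixed as $n\to\infty$. Stability always refers to the merit scores; Liu and Chiu call this R-stability.

The results depend on the two factors only through the \emph{disagreement}
\[
L=\frac12\log\frac{(1-\alpha_S)(1-\alpha_C)}{\alpha_S\,\alpha_C}>0 .
\]
With a common factor $\alpha$ we have $\alpha=1/(1+e^L)$. Thus large $L$ means weak reciprocation, and $L=\log4$ means $\alpha=1/5$.

\begin{definition}
$D_n$ is the number of colleges with more than one stable partner. $R_n$ is the number of students whose assignment in the student-optimal stable matching changes when one given college withdraws.
\end{definition}

Under student-proposing DA, with the other lists fixed, a college can gain by reordering or truncating its list if and only if it has more than one stable partner \citep{GSo,DGS}. So $D_n$ also counts the colleges that can manipulate the mechanism.

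\section{Properties of the Set of Stable Matchings}\label{sec:main}
Let $L^*=1.2878\ldots$ be the positive solution of
\[
L\coth L=\frac32 ,
\]
and let $\alpha^*=1/(1+e^{L^*})=0.2162\ldots$. For $L^*<L\le\log4$, let $\theta=\theta(L)$ be the unique solution in $(0,1/4)$ of
\begin{equation}\label{eq:theta}
\sinh\big((1-2\theta)L\big)=(1-\theta)(1-2\theta)\sinh L .
\end{equation}
For example, $\theta(\log4)\approx0.096$. Our main theorem is the following.

\begin{property}\label{P:main}
There is an absolute constant $L_0$ such that the following hold as $n\to\infty$.
\begin{enumerate}[(i)]
\item If $0<L<L^*$, then $\Ex D_n=O(\log^{17}n)$.
\item If $L^*<L\le\log4$, then $\Ex D_n=n^{\theta(L)+o(1)}$. If $L=L^*$, then $\Ex D_n\le n^{o(1)}$.
\item If $L\ge L_0$, then $\Ex D_n=O(\log^{17}n)$.
\end{enumerate}
\end{property}
\begin{proof}
See Appendix~\ref{app:main}. \qed
\end{proof}

\begin{corollary}
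Let $\alpha_0=1/(1+e^{L_0})$. Raising a common reciprocating factor from any fixed value in $(0,\alpha_0]$ to any fixed value in $[1/5,\alpha^*)$ raises the expected number of colleges that can manipulate DA from at most polylogarithmic to a power of $n$.
\end{corollary}

Without reciprocation, the loss of a single college changes the outcome drastically \citep{AKL}. With reciprocation, the size of this disturbance has the same threshold and the same exponent as $\Ex D_n$.

\begin{property}\label{P:exit}
If $0<L<L^*$ or $L\ge L_0$, then $\Ex R_n=O(\log^{16}n)$. If $L=L^*$, then $\Ex R_n\le n^{o(1)}$. If $L^*<L\le\log4$, then $\log R_n/\log n\to\theta(L)$ in probability.
\end{property}
\begin{proof}
See Appendix~\ref{app:main}. \qed
\end{proof}

\section{Rejection Chains and the Shape of the Market}\label{sec:chain}
\subsection{Costs and Chains}
Put $r=e^{-L}$. Define the student's \emph{cost} $a(s,c)$ and the college's cost $b(s,c)$ as constant multiples of $1-mrt_s(c)$ and $1-mrt_c(s)$. We call $(a,b)$ the \emph{mark} of the pair. Marks are independent, and their common law $\mu$ is uniform on a parallelogram with a vertex at the origin. We choose the two multiples so that $\mu$ is supported in the cone
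\[
\mathcal K=\{(a,b):\ ra\le b\le a/r\}
\]
and equals Lebesgue measure on $\mathcal K$ near the origin. For a function $F$ on $(0,\infty)$, write
\[
KF(t)=\int_{rt}^{t/r}F(x)\,dx .
\]

\noindent\textbf{Algorithm 1.} \textsc{Withdrawal of College $c$}
\begin{enumerate}
\item Each student has a \emph{position}, initially $0$. Each college has a \emph{threshold}, the least cost $b$ among the proposals it has received, initially $\infty$. One student $s$ is active at a time, and his position increases at unit speed. When it reaches $a(s,c')$, he proposes to $c'$. If $b(s,c')$ is below the threshold of $c'$, he is accepted and stops, and the student previously held by $c'$, if any, becomes active. Activate the students one by one until all are held.
\item College $c$ releases its student and rejects all later proposals. Continue under the same rules until some student has been rejected by every college.
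\end{enumerate}

Phase 1 is student-proposing DA and does not depend on $c$. Let $b_c$ be the threshold of $c$ at its end. We call phase 2 the \emph{chain} of $c$, and say that the chain \emph{succeeds} if $c$ receives a proposal with $b<b_c$. We use the following standard fact \citep{KMP,IM}.

\begin{lemma}\label{L:test}
College $c$ has more than one stable partner if and only if its chain succeeds. The chain ends at the student-optimal stable matching of the market without $c$.
\end{lemma}

\emph{Step} $k=0,1,\ldots$ of the chain starts when a student is released, at a position denoted by $A_k$. It ends when he is accepted, thereby releasing a student at position $A_{k+1}$. If nobody accepts him, we put $A_{k+1}=\infty$ and the chain ends. Since marks lie in $\mathcal K$,
\begin{equation}\label{eq:down}
\text{acceptance at position }a\ \text{ implies }\ A_{k+1}>r^2a\ge r^2A_k .
\end{equation}

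At the start of a step we use the following notation.
\begin{itemize}
\item $F(t)$ is the number of students with position above $t$.
\item $G(t)$ is the number of colleges with threshold above $t$.
\item A college is \emph{available} if it is not $c$ and the active student has not yet proposed to it. $G_*(t)$ is the number of available colleges with threshold above $t$.
\item $\nu$ is the counting measure of the marks of the $n-1$ pairs currently held.
\end{itemize}

\subsection{Limiting Profiles}
Typical costs turn out to be of order $n^{-1/2}$, but a chain can end only at a much larger cost. We therefore have to describe the market at every scale in between. Put
\[
\tau_0=(\log n)^{-3},\qquad \tau=(\log n)^{-4}.
\]
The letters $C$ and $\gamma$ denote positive constants that do not depend on $n$ and may change from line to line. We always take $n$ large.

\begin{definition}
A \emph{profile} is a pair of positive $C^1$ functions on $(0,\infty)$ with
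\[
F'=-F\cdot KG,\qquad G'=-G\cdot KF,\qquad F(t/r)\le G(t),\qquad G(t/r)\le F(t).
\]
It is \emph{bounded} if $t^2F(t)$ and $t^2G(t)$ lie between two positive constants.
\end{definition}

Profiles are preserved by the rescaling $(F,G)\mapsto(\ell^2F(\ell\,\cdot),\ell^2G(\ell\,\cdot))$.

\begin{property}\label{P:limit}
Fix any $L>0$. One can declare steps \emph{regular}, using only the history up to their start, so that with probability $1-O(n^{-10})$ all steps of all $n$ chains are regular, and the following hold uniformly over regular steps.
\begin{enumerate}[(i)]
\item For $0<t\le r\tau_0$, both $F(t)$ and $G(t)$ lie between $\gamma\min(n,t^{-2})$ and $C\min(n,t^{-2})$.
\item If the active student is at position $A$, then $G_*(t)=(1+o(1))G(t)$ uniformly for $\max(rA,1/n)\le t\le r\tau_0$.
\item Take a regular step for each $n$, and scales $t_n$ with $n^{-1/2}=O(t_n)$ and $t_n=O(\tau)$. Every subsequence has a further subsequence along which $(t_n^2F(t_n\cdot),t_n^2G(t_n\cdot))$ converges locally uniformly to a profile $(F_\infty,G_\infty)$, and $t_n^2\nu(t_n\cdot)$ converges vaguely on $\mathcal K\setminus\{0\}$ to $F_\infty(a)G_\infty(b)\,da\,db$. If $t_n\sqrt n\to\infty$, this profile is bounded.
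\end{enumerate}
\end{property}
\begin{proof}
See Appendix~\ref{app:limit}. \qed
\end{proof}

When reciprocation is strong enough, there is only one bounded profile.

\begin{property}\label{P:rigid}
If $L\le\log4$, the only bounded profile is $F(t)=G(t)=1/(t^2\sinh L)$.
\end{property}
\begin{proof}
See Appendix~\ref{app:rigid}. \qed
\end{proof}

In this self-similar market, $\log A_k$ is approximately a random walk (Lemma~\ref{L:step}). Its increment is the sum of two independent copies of $E+V$, one for each side. Here $E$ is exponential with rate $2$, and $V$ is independent of $E$ with density
\[
p(v)=\frac{e^{-v}}{2\sinh L},\qquad |v|\le L .
\]
The term $E$ pushes the chain up, since a released student settles for a worse college and a college releases a worse student. The term $V$ pulls it down on average, since the partner of a badly matched agent is usually better off than that agent. We have
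\begin{equation}\label{eq:M}
\Ex(E+V)=\frac32-L\coth L,\qquad
M(\lambda):=\Ex e^{\lambda(E+V)}=\frac{2}{2-\lambda}\cdot\frac{\sinh((1-\lambda)L)}{(1-\lambda)\sinh L}.
\end{equation}
So the drift changes sign at $L^*$. The function $M$ is strictly convex and $M(0)=1$. For $L\le\log4$ we also have $M(1/2)=4/(3\cosh(L/2))>1$. Hence for $L^*<L\le\log4$ the equation $M(\lambda)=1$ has exactly one positive root, which lies in $(0,1/2)$. This root is $2\theta$, by (\ref{eq:theta}).

The downward pull grows with $L$, so this calculation alone would predict long chains for all weak reciprocation. But when $L$ is large the market never settles into the self-similar shape. It clears in stages, separated by long ranges of costs at which almost nobody is matched. The next property shows that each such range is followed by another.

\begin{property}\label{P:stage}
The following holds for all sufficiently small $r$. Let $(F,G)$ be a profile with $z^2\max(F(z),G(z))\le r^{40}$. Put $t=z/r^2$, $m=F(t)$ and $z'=m^{-1/2}/r^2$. Then $F$ and $G$ lie in $[0.9m,1.1m]$ on $[rt,t/r^4]$, and
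\[
z'^2\max(F(z'),G(z'))\le r^{41}.
\]
\end{property}
\begin{proof}
See Appendix~\ref{app:stage}. \qed
\end{proof}

A chain crosses a nearly empty range upward in a single step. By (\ref{eq:down}), it can cross downward only through several improbable acceptances in a row. This is why chains become short again under weak reciprocation.

\section{Further Discussions}\label{sec:disc}
\textbf{Scope of the Results}
In the marriage model of \citet{LC}, the bonus is a decreasing function of the rank that the partner assigns. We use the partner's initial score, which is the quantile version of a linear rank bonus and keeps different pairs independent. We do not prove the results for literal ranks, and we take the initial scores as truthful. The lower bound on $D_n$ is in expectation, while the one on $R_n$ holds with high probability. The powers of $\log n$ are not optimized, and our $\alpha_0$ is very small. Since $\theta$ is also small in the range covered, the separation between the regimes is an asymptotic statement.

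\medskip\noindent\textbf{Related Work}
Known reasons for a small set of stable matchings include short lists \citep{IM,KP} and unequal sides \citep{AKL}. \citet{Lee} shows that stable matchings can be close in utility even when they differ in partners. Our market is balanced and has complete lists, and we count partners exactly. Work on correlated random preferences mostly concerns agreement among agents on the \emph{same} side \citep{GMM,HLM,Wang}.

Correlation \emph{within a pair} was studied by simulation, under the name intercorrelation, by \citet{BK}. The closest rigorous results that we know concern the two endpoints: \citet{KMP} and \citet{Pittel} for $\alpha=0$, and \citet{HMP} and \citet{ADS} for symmetric costs, which is the case $\alpha=1/2$. Worst-case efficiency with other-regarding utilities, or with a bounded ratio between the two valuations of a pair, is studied by \citet{ABH} and \citet{FKS}. For recent work on one-sided rank bonuses, see \citet{Eguchi}. We know of no earlier work that finds the threshold, the exponent or the non-monotonicity.

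Several of our tools are borrowed. Counting stable partners through rejection chains is due to \citet{KMP} and \citet{IM}; \citet{LC} use the version of \citet{KP} in their model with a common exam score. Limit equations of a related product form appear in \citet{Menzel} and \citet{HMP}. In logarithmic coordinates our equations resemble the delayed logistic equation of \citet{Wright}, which also oscillates when the delay is long. The energy argument in Appendix~\ref{app:rigid} adapts the multiplier idea of \citet{Popov}, and is in the spirit of the $L^2$ method of \citet{AC} for the nonlocal Fisher equation.

\section{Concluding Remarks}\label{sec:concl}
In the random market studied here, mutual reciprocation can make the stable matching almost unique, but more reciprocation does not always help. For $\alpha\ge1/5$ the outcome is decided by the sign of a drift, which changes at $L\coth L=3/2$. For very small $\alpha$ it is decided by the separation of the market into stages. Three questions remain.
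\begin{enumerate}
\item Where does the polynomial regime end as $\alpha$ decreases below $1/5$? Our results force a second transition but do not locate it.
\item Does $\log D_n/\log n$ converge to $\theta$ in probability? What is the exact order of $\Ex D_n$ in the polylogarithmic regimes and at $\alpha^*$?
\item Does the transition persist with literal rank bonuses, larger quotas, or factors that vary from agent to agent?
\end{enumerate}

\appendix
\section*{Appendices}
\section{Proof of Property \ref{P:limit}}\label{app:limit}
A \emph{test set} $U$ at level $t\in[1/n,\tau_0]$ consists of all possible proposals with $b\le t$, together with one of the following:
\begin{enumerate}[(a)]
\item those with mark in $I\times(t,t']$, where $I$ is an interval and $t\le t'\le2t$;
\item those of one given student with $a\le t/r$.
\end{enumerate}
At any time, let $N(U)$ be the number of colleges that have received no proposal in $U$. Let $U_s$ be the set of marks for which a proposal of $s$ lies in $U$, and let $a_s$ be the position of $s$. Put
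\[
\Lambda(U)=\sum_s\mu\big(U_s\cap\{a\le a_s\}\big).
\]
For sets of type (a), this equals $\int_UF(a)\,d\mu$.

\begin{lemma}\label{L:coupon}
With probability $1-O(n^{-10})$, at all times in all $n$ runs of Algorithm 1, every test set satisfies
\begin{equation}\label{eq:coupon}
\big|N(U)-ne^{-\Lambda(U)}\big|\le \frac{C\,ne^{-\Lambda(U)}}{\log n}+C\log^3n .
\end{equation}
\end{lemma}
\begin{proof}
Fix a run and a set $U$ with $\{b\le t\}\subseteq U\subseteq\{a\le3t/r\}$, where $t\le2\tau_0$. Given the history, the marks of the pairs with no proposal so far are independent, and those of student $s$ have law $\mu$ conditioned on $a>a_s$. So while $s$ is active at position $a$ and has not proposed to $c'$, he sends $c'$ a proposal in $U$ with intensity $\mu(U_s\cap da)/\mu\{a'>a\}$.

Let $\Lambda_{c'}$ be the compensator of the number of proposals in $U$ received by $c'$. Let $P_{c'}$ be the number of proposals with $a\le3t/r$ received by $c'$. Since $\mu\{a\le3t/r\}=O(t^2)$,
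\[
\Lambda(U)-Ct^2P_{c'}\le\Lambda_{c'}\le(1+Ct^2)\Lambda(U).
\]

We use the multivariate time change theorem \citep[see][]{BN}. It states that counting processes with continuous compensators and no common jumps can be represented, on an extended probability space, as independent unit Poisson processes evaluated at their compensators.

As $F$ is nonincreasing, a change of variables shows that the compensator of $P_{c'}$ is at most
\[
2\int_{a\le3t/r}F\,d\mu\le\frac{18}{r^4}\int_{a\le rt}F\,d\mu\le C\Lambda(U).
\]
For a unit Poisson process $\Pi$, the martingale $2^{\Pi(x)}e^{-x}$ shows that $\Pi(x)\le2x+\log^2n$ for all $x$, except with probability $2^{-\log^2n}$. Hence, with probability $1-e^{-\gamma\log^2n}$, for all colleges and all times,
\begin{equation}\label{eq:comp}
\Lambda_{c'}=\Lambda(U)+O\big(\tau_0^2(\Lambda(U)+\log^2n)\big).
\end{equation}

The time change theorem also gives independent unit exponentials $\xi_{c'}$ with $N(U)=\#\{c':\xi_{c'}>\Lambda_{c'}\}$. Apply the Chernoff bound at the points $x$ where $ne^{-x}$ is an integer, and use monotonicity between them. With probability $1-e^{-\gamma\log^2n}$ we obtain, for all $x\ge0$,
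\[
\big|\#\{c':\xi_{c'}>x\}-ne^{-x}\big|\le ne^{-x}/\log n+2\log^3n .
\]
If $\Lambda(U)\le2\log n$, the error in (\ref{eq:comp}) is $O(\log^{-4}n)$, and (\ref{eq:coupon}) follows. Otherwise every $\Lambda_{c'}$ exceeds $\log n$, so $N(U)$ and $ne^{-\Lambda(U)}$ are both $O(\log^3n)$.

Take a union bound over the runs and over the polynomially many sets with endpoints in $n^{-3}\mathbb Z$. Every test set lies between two such sets whose values of $\Lambda$ differ by $O(1/n)$. \qed
\end{proof}

Call a step \emph{regular} if (\ref{eq:coupon}) holds for all test sets at its start. At that moment all agents but one on each side are paired, so
\begin{equation}\label{eq:cons}
F(t/r)\le G(t)+1,\qquad G(t/r)\le F(t)+1 .
\end{equation}

\paragraph{Part (i).} Put $\widetilde G(t)=n\exp(-\int_0^tKF)$ and $w(t)=t^2\widetilde G(t)$. Apply (\ref{eq:coupon}) to $U=\{b\le t\}$. Uniformly for $t\le\tau_0$,
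\[
t^2G(t)=(1+o(1))w(t)+o(1),\qquad \frac{d\log w}{d\log t}=2-t\,KF(t).
\]
(The first relation is trivial for $t<1/n$.)

Suppose that $w(t)=W\ge1$ for some $t\le\tau_0$. For $b\in[r^2t/2,r^2t]$, (\ref{eq:cons}) gives $F(b/r)\ge G(t)-1\ge W/(2t^2)$, and so $b\,KF(b)\ge\gamma W$. Therefore $w(r^2t/2)\ge(r^4/4)e^{\gamma W}W$. If $W$ exceeds a suitable constant, this is at least $W$. Iterating then contradicts $w(t)\le nt^2$ as $t\to0$. Thus $w\le C$ on $(0,\tau_0]$.

Next, (\ref{eq:cons}) gives
\[
t\,KF(t)\le t^2F(rt)/r\le Cw(r^2t)+o(1).
\]
So $d\log w/d\log t$ is bounded, which yields $w(r^2t)\le Cw(t)$. It follows that $t\,KF(t)\le Cw(t)+o(1)$. Hence $w$ is increasing wherever it is below a certain positive constant. Also $w(n^{-1/2})\ge e^{-1/r}$, because $F\le n$. Thus $w\ge\gamma$ on $[n^{-1/2},\tau_0]$. Monotonicity of $G$ and (\ref{eq:cons}) now give (i).

\paragraph{Part (ii).} Take the test set of type (b) at level $t$ for the active student. It contains all his past proposals, since $A\le t/r$. So $N(U)$ is within one of $G_*(t)$. Moreover $\Lambda(U)=\int_0^tKF+O(t^2)$. As $G(t)\ge\gamma\log^6n$ by (i), the claim follows from (\ref{eq:coupon}).

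\paragraph{Part (iii).} By (i) and Helly's theorem, pass to a subsequence along which the rescaled functions converge almost everywhere to positive nonincreasing functions $F_\infty,G_\infty$, and the rescaled measure converges vaguely to some $\nu_\infty$. Comparing (\ref{eq:coupon}) at two levels gives $G_\infty'=-G_\infty KF_\infty$. The tails of the marginals of $\nu$ are within one of $F$ and $G$. So the marginals of $\nu_\infty$ are $-dF_\infty$ and $-dG_\infty$.

A college that holds a pair in $I\times(t,t']$ has received a proposal in this rectangle and none with $b\le t$. So $\nu(I\times(t,t'])\le G(t)-N(U)$, where $U$ is the corresponding set of type (a). By (\ref{eq:coupon}) and $1-e^{-x}\le x$, for open $I$ and $x<x'\le2x$,
\[
\nu_\infty\big(I\times(x,x')\big)\le G_\infty(x)\iint_{(I\times(x,x'))\cap\mathcal K}F_\infty(a)\,da\,db .
\]
Cutting into thin strips gives $\nu_\infty\le F_\infty(a)G_\infty(b)\,da\,db$ on $\mathcal K$. Both measures have second marginal $G_\infty KF_\infty\,db$, so they are equal. The first marginal now gives $F_\infty'=-F_\infty KG_\infty$.

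The two inequalities in the definition of a profile come from (\ref{eq:cons}). Monotone functions with a continuous limit converge locally uniformly. If $t_n\sqrt n\to\infty$, the limit is bounded by (i). \qed

\section{Proof of Property \ref{P:rigid}}\label{app:rigid}
Let $(F,G)$ be a bounded profile. With $t=e^u$, put
\[
f(u)=t^2F(t)\sinh L,\qquad g(u)=t^2G(t)\sinh L .
\]
Write $\varphi=\log f$, $\psi=\log g$, $x=f-1$ and $y=g-1$. These functions are bounded, and
\begin{equation}\label{eq:log}
\varphi'(u)=-2\int p(v)\,y(u+v)\,dv,\qquad \psi'(u)=-2\int p(v)\,x(u+v)\,dv .
\end{equation}
Clearly $f=g=1$ is a solution. To exclude others, we first bound $f$ and $g$ and then use an energy inequality.

\begin{lemma}\label{L:max}
If $r\ge1/4$, then $f,g<7.2$.
\end{lemma}
\begin{proof}
Suppose, by symmetry, that $W=\sup f\ge7.2$. By (\ref{eq:log}), $\varphi$ and $\psi$ are Lipschitz. Passing to a limit of translates, we may therefore assume $f(0)=W$. Now $\varphi'=2-t\,KG(t)$, and $t\,KG(t)=t^2\int_r^{1/r}G(tb)\,db$. The conditions $\varphi'(0)=0$ and $\varphi''(0)\le0$ read
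\begin{equation}\label{eq:second}
KG(1)=2,\qquad \int_r^{1/r}\big(2G(b)+bG'(b)\big)\,db\ge0 .
\end{equation}
Since $KG(t)/t$ is nonincreasing, $KG(t)\ge2t$ for $t\le1$ and $KG(t)\le2t$ for $t\ge1$. Hence $F(t)\ge F(1)e^{1-t^2}$ for all $t$, and
\[
KF(b)\ge k(b):=\frac{2rW}{1-r^2}\int_{rb}^{b/r}e^{1-a^2}\,da .
\]

For $b\in[r,1]$ the range of integration contains $[r,1]$. Jensen's inequality gives
\[
k(b)\ge W\cdot\frac{2r}{1+r}\exp\Big(\frac{2-r-r^2}{3}\Big)\ge0.7\,W>5 .
\]
For the second inequality, note that the factor multiplying $W$ is log-concave in $r$, exceeds $0.702$ at $r=1/4$, and equals $1$ at $r=1$. So $G(b)\le G(r)e^{-5(b-r)}$ on $[r,1]$, and
\[
\int_r^1(2G+bG')\,db=\int_r^1G+G(1)-rG(r)\le G(r)\Big[(1-r)-\tfrac45\big(1-e^{-5(1-r)}\big)\Big].
\]
The bracket is convex in $1-r$, vanishes at $1-r=0$, and is below $-0.03$ at $1-r=3/4$. It is therefore negative.

The function $b\,k(b)$ is log-concave, because marginals of log-concave functions are log-concave \citep{Prekopa}. It exceeds $5$ at $b=1$. Since $r^{-2}\ge2-r^2$, its value at $b=1/r$ is at least
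\[
\frac{2W}{1-r^2}\int_1^{2-r^2}e^{1-a^2}da\ge2W\int_1^2e^{1-a^2}da\ge2We^{-4/3}>2 .
\]
Thus $2G+bG'=G\,(2-b\,KF)<0$ on $[1,1/r]$. Both parts of the integral in (\ref{eq:second}) are negative, a contradiction. \qed
\end{proof}

By (\ref{eq:log}) we can choose antiderivatives $X$ of $x$ and $Y$ of $y$ with $\varphi(u)=-2\int p(v)Y(u+v)\,dv$ and $\psi(u)=-2\int p(v)X(u+v)\,dv$. Let $Q(v)=\Pb(V<v)$ for $v<0$ and $Q(v)=-\Pb(V>v)$ for $v>0$. Then
\begin{equation}\label{eq:XY}
\varphi=-2Y+2\int Q(v)\,y(\cdot+v)\,dv,\qquad \psi=-2X+2\int Q(v)\,x(\cdot+v)\,dv .
\end{equation}
In particular $X$ and $Y$ are bounded, and they tend to $0$ at $\pm\infty$ if $x$ and $y$ do.

Put $\Phi(v)=\int_{-T}^Tx(u)y(u+v)\,du$. We write $\partial_T$ for any boundary term that is bounded in $T$, and that tends to $0$ as $T\to\infty$ if $x,y\to0$ at $\pm\infty$. We have $xY+yX=(XY)'$, and $Q(v)+Q(-v)=(\cosh L-\cosh v)/\sinh L$ for $0<|v|\le L$. So (\ref{eq:XY}) gives
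\[
\int_{-T}^T(x\varphi+y\psi)=2\int_{-L}^L\frac{\cosh L-\cosh v}{\sinh L}\,\Phi(v)\,dv+\partial_T .
\]
Also $x\varphi'+y\psi'=(x-\varphi+y-\psi)'$. So (\ref{eq:log}) gives $\int_{-L}^L\Phi(v)\cosh v\,dv=\partial_T$. Subtracting a multiple of this identity from the previous one,
\begin{equation}\label{eq:energy}
\int_{-T}^T(x\varphi+y\psi)=2\int_{-L}^L\Gamma(v)\Phi(v)\,dv+\partial_T,\qquad
\Gamma(v)=\Big(1-\frac{\cosh v}{\cosh(L/2)}\Big)\coth L .
\end{equation}

Let $\Gamma_+$ and $\Gamma_-$ be the integrals over $[-L,L]$ of the positive and negative parts of $\Gamma$. Both increase with $L$. To see this, substitute $v=L\sigma$ and note that $L\coth L$ and $|1-\cosh(L\sigma)/\cosh(L/2)|$ are nondecreasing in $L$. Evaluating at $L=\log4$,
\[
\Gamma_+\le\tfrac{34}{15}\big(\log2-\tfrac35\big)<0.212,\qquad
\Gamma_-\le\tfrac{34}{15}\big(\tfrac9{10}-\log2\big)<0.469 .
\]

Where $\Gamma>0$ we use $2xy\le x^2+y^2$. Where $\Gamma<0$ we use $-xy\le(x-\varphi)+(y-\psi)$, which restates $fg\ge1+\log(fg)$. Both inequalities remain valid when $f$ and $g$ are evaluated at different points. Thus (\ref{eq:energy}) yields
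\begin{equation}\label{eq:Xi}
\int_{-T}^T\big(\Xi(f)+\Xi(g)\big)\le\partial_T,
\end{equation}
where $\Xi(f)=(f-1)\log f-0.212\,(f-1)^2-0.938\,(f-1-\log f)$. Now
\[
\frac{\Xi(f)}{(f-1)^2}=\frac{f\log f-f+1}{(f-1)^2}+0.062\,\frac{f-1-\log f}{(f-1)^2}-0.212 .
\]
By Taylor's formula, the two fractions on the right equal $\int_0^1(1-\sigma)(1+\sigma(f-1))^{-j}d\sigma$ for $j=1,2$. So they decrease in $f$. At $f=7.2$ they exceed $0.2084$ and $0.1099$ respectively. Hence $\Xi(f)\ge0.003\,(f-1)^2$ on $(0,7.2]$.

By Lemma~\ref{L:max} and (\ref{eq:Xi}), $x$ and $y$ are square integrable. Being Lipschitz, they tend to $0$ at $\pm\infty$. Then $\partial_T\to0$, and (\ref{eq:Xi}) forces $x=y=0$. \qed

\section{Proof of Property \ref{P:stage}}\label{app:stage}
For $a\ge z/r$ we have $KG(a)\le aG(z)/r$. So the integral of $KG$ over $[z/r,z/r^6]=[rt,t/r^4]$ is at most $r^{27}$, and the same holds for $KF$. Thus $F$ and $G$ each vary by a factor of at most $\exp(r^{27})$ on this interval. Together with $F(t)\le G(rt)$ and $G(t)\le F(rt)$, this proves the first claim.

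Rescale so that $m=1$. Then $t\le r^{18}$, $z'=r^{-2}$, and $F,G\le1.1$ on $[rt,\infty)$. Put $\beta=r^{2/5}$.

We claim that at least one of $\int_t^1F$ and $\int_t^1G$ is at least $\beta$. Suppose that $\int_t^1G<\beta$. Then $G(1)\le2\beta$, so $KG(a)\le2\beta+2\beta a/r$ for $a\ge t$. Hence
\[
\int_t^{r^{1/3}}KG\le2r^{11/15}+r^{1/15}<\log2 .
\]
It follows that $F\ge1/2$ on $[t,r^{1/3}]$, and so $\int_t^1F\ge\beta$. This proves the claim.

The rest of the argument is symmetric in $F$ and $G$, so assume $B:=\int_t^1G\ge\beta$. For $a\in[r,B/(4r)]$ we have $KG(a)\ge\int_{B/4}^1G\ge B/2$. This interval lies in $[t,1/r]$. Therefore
\[
F(1/r)\le1.1\exp\Big(-\frac{B^2}{10r}\Big)\le1.1\exp\Big(-\frac{r^{-1/5}}{10}\Big)\le r^{45}.
\]
Both $F(z')$ and $G(z')$ are at most $F(1/r)$, and $z'^2=r^{-4}$. \qed

\section{Proof of Properties \ref{P:main} and \ref{P:exit}}\label{app:main}
\subsection{One Step of a Chain}
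Consider a regular step that starts at $A\le\tau$, and write $A'$ for the next position. Probabilities here are conditional on the history.

The marks between the active student and the colleges he has not proposed to are independent, with law $\mu$ conditioned on $a>A$. Let $A\le z=O(\tau)$. An available college with threshold $b'$ would accept him at a position up to $z$ with probability $\mu\{A<a\le z,\ b<b'\}/\mu\{a>A\}$. Each of these probabilities is $O(\tau^2)$, and their sum is $(1+o(1))\int_A^zKG_*$. Hence
\begin{equation}\label{eq:surv}
\pi(z):=\Pb(\text{no acceptance up to }z)=\exp\Big(-(1+o(1))\int_A^zKG_*\Big).
\end{equation}
For the same reason, a given available college with threshold $b'$ is the one that accepts him, with a mark $(a,b)\in\mathcal K$ satisfying $A<a=O(\tau)$, with probability density
\begin{equation}\label{eq:dens}
(1+o(1))\,\pi(a)\,\mathbf 1\{b<b'\}.
\end{equation}
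Since $G_*\le n$, (\ref{eq:surv}) also shows that $\pi(z)\ge\gamma$ when $z=O(n^{-1/2})$.

Put $t_0=\rho n^{-1/2}$, where $\rho$ is a large constant.

\begin{lemma}\label{L:step}
Let $L\le\log4$.
\begin{enumerate}[(a)]
\item Along any sequence of regular steps with $A\le\tau$ and $A\sqrt n\to\infty$, $\log(A'/A)$ converges in law to the sum of two independent copies of $E+V$.
\item Let $\rho$ be large enough and put $\bar A=\max(A,t_0)$. Then $\Pb(A'>y\bar A)\le Cy^{-0.8}$ for $1\le y\le\tau/\bar A$, where $C$ does not depend on $\rho$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Measure costs in units of $A$. Let $(a,b)$ be the accepted mark and $(a',b')$ the released one. By (\ref{eq:surv}), (\ref{eq:dens}) and Properties~\ref{P:limit} and \ref{P:rigid}, their joint law converges vaguely to the density
\[
\frac{\mathbf 1\{a>1,\ b<b'\}}{(a\,a'b'\sinh L)^2}\qquad\text{on }\mathcal K\times\mathcal K .
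\]
Integrate out $a'$, $b'$ and $b$ in this order. This shows that the density has total mass one. It also shows that $\log a$, $\log(b/a)$, $\log(b'/b)$ and $\log(a'/b')$ are independent, with the laws of $E$, $V$, $E$ and $V$. Their sum is $\log a'$.

(b) By Properties~\ref{P:limit} and \ref{P:rigid}, if $\rho$ is large then $a\,KG_*(a)\ge1.8$ on $[\bar A,\tau]$. Put $z=\sqrt y\,\bar A$. Then $\pi(z)\le y^{-0.8}$ by (\ref{eq:surv}). If the student is accepted at a position up to $z$, then $b\le z/r$, while $A'>y\bar A$ requires $b'>ry\bar A$. By (\ref{eq:dens}) and Property~\ref{P:limit}, the conditional probability of this is at most $2G(ry\bar A)/G_*(z/r)\le C/y$. \qed
\end{proof}

\subsection{Upper Bounds}
Let $\mathcal F$ be the history of phase 1. Let $T_c$ be the number of steps in the chain of $c$ before its first irregular step, or the total number of steps if all are regular.

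\begin{lemma}\label{L:drift}
Let $h:(0,\infty]\to[0,H]$ be nondecreasing and determined by $\mathcal F$, with $h(A)-h(r^2A)\le J$ for all $A$. Suppose that $h(A')-h(A)$ has conditional expectation at least $d>0$ at every regular step with $A\le\tau$. Then
\[
\Ex[T_c\mid\mathcal F]\le H/d+C(1+J/d)\log^{16}n .
\]
\end{lemma}
\begin{proof}
A step with $A_k>\tau$ starts by breaking a pair with $a>\tau$, and different steps break different pairs. Positions only rise and thresholds only fall. So if $k<T_c$, the student of this pair has position above $\tau$ at step $T_c-1$, and the college had threshold above $r\tau$ at step $0$. By Property~\ref{P:limit}(i), there are at most $C\tau^{-4}=C\log^{16}n$ such steps. By (\ref{eq:down}), each of them lowers $h$ by at most $J$. Optional stopping now bounds the expected number of the other steps by $(H+CJ\log^{16}n)/d$. \qed
\end{proof}

\begin{lemma}\label{L:reduce}
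If $\Ex[T_c\mid\mathcal F]\le\ell_n$ for every $c$, where $\ell_n\ge1$ is deterministic, then $\Ex R_n\le\ell_n+o(1)$ and $\Ex D_n\le C\ell_n\log n+C\log^8n$.
\end{lemma}
\begin{proof}
Irregular steps contribute $o(1)$ to both expectations. By Lemma~\ref{L:test}, $R_n$ is the number of distinct students released in the chain. This gives the first bound.

For the second, suppose that step $0$ is regular. At most $C\log^8n$ colleges have $b_c>\tau$. If $b_c\le\tau$, a step can bring success only when $A<b_c/r$. It then does so with probability at most $\mu\{b<b_c\}/\mu\{a>A\}\le Cb_c^2$. Finally, Property~\ref{P:limit}(i) gives
\[
\sum_{c:\,b_c\le\tau}b_c^2\le\int_0^\tau2t\,G(t)\,dt\le C\log n .
\]
The second bound follows from Lemma~\ref{L:test}. \qed
\end{proof}

For the upper bounds it remains to choose $h$ in each regime. We may assume that step $0$ is regular, since otherwise $T_c=0$. Let $[A]=\min(\max(A,t_0),\tau_0)$. If $A<t_0$, then $[A']\ge[A]$. Moreover, by (\ref{eq:down}), $[A']\ge2[A]$ with probability at least $\pi(2t_0/r^2)\ge\gamma$. If $t_0\le A\le\tau$, then
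\[
[A']/[A]\ge\min(A'/A,\ \log n)\ge r^2 .
\]

\paragraph{The case $L<L^*$.} Take $h(A)=\log([A]/t_0)$. The limiting increment has positive mean by (\ref{eq:M}). So Lemma~\ref{L:step}(a) and Fatou's lemma give a constant $d>0$ when $\rho$ is large. With $H=\log n$ and $J=2L$, we obtain $\ell_n=C\log^{16}n$.

\paragraph{The case $L^*\le L\le\log4$.} Set $\theta(L^*)=0$. Take any $\lambda\in(2\theta,1/2)$, so that $M(\lambda)>1$, and let $h(A)=[A]^\lambda$. The same argument gives $d=\gamma t_0^\lambda$, with $H=J=1$. Hence $\ell_n=Cn^{\lambda/2}\log^{16}n$. Since $\lambda$ can be arbitrarily close to $2\theta$, both $\Ex D_n$ and $\Ex R_n$ are at most $n^{\theta+o(1)}$.

\paragraph{The case of large $L$.} Here $F$ and $G$ refer to step $0$. Put $z_1=r^{21}n^{-1/2}$, and define
\[
t_j=z_j/r^2,\qquad m_j=F(t_j),\qquad w_j=t_j^2m_j,\qquad z_{j+1}=m_j^{-1/2}/r^2
\]
for $j\ge1$, up to the first $j$ with $t_j>\tau$. We claim that for all these $j$,
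\begin{equation}\label{eq:gates}
z_j^2\max(F(z_j),G(z_j))\le r^{40},\qquad G(t_j)\le2m_j,\qquad F(t_j/r^3)\ge m_j/2 .
\end{equation}
The first inequality holds for $j=1$ because $F,G\le n$. Suppose that it holds for $j$. Then $\gamma\le w_j\le r^{36}$, the lower bound coming from Property~\ref{P:limit}(i). So $t_{j+1}/t_j=r^{-4}w_j^{-1/2}$ lies in $[r^{-22},C]$. For large $n$, uniformly in $j$, the other two inequalities for $j$ and the first one for $j+1$ follow. Indeed, by Property~\ref{P:limit}(iii), a sequence of counterexamples rescaled by $z_j$ would have a limiting profile that violates Property~\ref{P:stage}. This proves the claim.

Define the levels $y_j=t_j/r$ and $y_j'=t_j/r^3$, and put
\[
h(A)=\sum_j\Big(w_j^{-1}\,\mathbf 1\{A>y_j\}+8r^{-11}\,\mathbf 1\{A>y_j'\}\Big).
\]
We can take $H=C\log n$ and $J=C$.

Thresholds only fall, so at every step $G_*$ is at most the initial $G$. By (\ref{eq:surv}) and (\ref{eq:gates}), a student who starts above $y_j$ is accepted at a position up to $t_j/r^5$ with probability at most
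\[
2\int_0^{t_j/r^5}\frac{2m_ja}{r}\,da=2w_jr^{-11}=:\eta_j .
\]
If he is not, then $A'>y_j'$ by (\ref{eq:down}). We bound the drift of $h$ in three cases.
\begin{itemize}
\item $A\le y_1$. Then $h$ cannot fall. It rises by at least $1$ with probability at least $\pi(y_1/r^2)\ge\gamma$.
\item $y_j<A\le y_j'$. By (\ref{eq:down}), only the level $y_j$ can be lost. Since $\eta_j\le1/2$, the drift is at least
\[
(1-\eta_j)\,8r^{-11}-\eta_j/w_j\ge2r^{-11}.
\]
\item $y_j'<A\le y_{j+1}$. Only the level $y_j'$ can be lost, so the expected loss is at most $8r^{-11}\eta_j\le16r^{14}$. The level $y_{j+1}$ is gained if there is no acceptance up to $t_{j+1}/r^3$. Profiles satisfy $F'=-F\,KG$, and $t_{j+1}/t_j$ is bounded. So by (\ref{eq:surv}) and Property~\ref{P:limit}(iii), this has probability at least
\[
\frac{F(t_{j+1}/r^3)}{2F(t_j)}\ge\frac{m_{j+1}}{4m_j}.
\]
The expected gain is thus at least $1/(4m_jt_{j+1}^2)=r^8/4$. For small $r$ this exceeds $16r^{14}$.
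\end{itemize}
Lemma~\ref{L:drift} therefore applies with a constant $d$, and $\ell_n=C\log^{16}n$. All smallness conditions on $r$ were absolute, and they define $L_0$. With Lemma~\ref{L:reduce}, this proves all the upper bounds on $\Ex D_n$ and $\Ex R_n$.

\subsection{Lower Bounds}
Let $L^*<L\le\log4$, and fix $\lambda\in(0,2\theta)$. Then $\lambda<1/2$ and $M(\lambda)<1$. Put $Z_k=\min(A_k,\tau)^\lambda$, and call step $k$ \emph{low} if $A_k\le t_0$.

Lemma~\ref{L:step}(b) supplies the uniform integrability needed to use part (a) for the $\lambda$-th moment. It also bounds that moment at low steps. So if $\rho$ is large, then at every regular step with $A_k\le\tau$,
\[
\Ex[Z_{k+1}\mid\text{history}]\le Z_k+Ct_0^\lambda\,\mathbf 1\{A_k\le t_0\}.
\]
Let $T$ be a stopping time that is no later than the first index at which $A_k>\tau$ or the step is irregular. Such an index exists, because the chain ends at $\infty$. Let $B$ be the number of low steps before $T$. Optional stopping gives
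\begin{equation}\label{eq:escape}
\tau^\lambda\,\Pb(A_T>\tau\mid\mathcal F)\le A_0^\lambda+Ct_0^\lambda\,\Ex[B\mid\mathcal F].
\end{equation}

\paragraph{The bound on $D_n$.} Call $c$ \emph{typical} if step $0$ is regular and $2t_0/r<b_c\le C_1t_0$. By Property~\ref{P:limit}(i), we can fix $C_1$ and $\gamma_1>0$ so that at least $\gamma_1n$ colleges are typical whenever step $0$ is regular.

For typical $c$, let $T$ be the first index at which $A_k>\tau$, or the step is irregular, or the chain has already succeeded. Let $B_c$ be the corresponding value of $B$, and let $\Sigma=\Ex\sum_{c\text{ typical}}B_c$. We have $A_0\le C_1t_0/r$. Summing (\ref{eq:escape}) over typical colleges and using Lemma~\ref{L:test},
\begin{equation}\label{eq:low1}
(\gamma_1-o(1))\,n-\Ex D_n\le C(t_0/\tau)^\lambda\,(n+\Sigma).
\end{equation}

Consider a low step before $T$ whose active student $s$ has not yet proposed to $c$. With probability at least $\gamma/n$ we have $a(s,c)\in(t_0,2t_0]$, and then $b(s,c)\le2t_0/r<b_c$. Independently of this, with probability at least $\gamma$ no available college accepts him up to $2t_0$. So the chain has its first success in this step with probability at least $\gamma/n$.

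In every other low step the student $s$ has already proposed to $c$, so $a(s,c)\le t_0$. He was just released by a college $c'$ with $a(s,c')\le t_0$. The triple $(c,s,c')$ determines the chain and the step. Since $\mu\{a\le t_0\}=O(1/n)$, the expected number of such triples in the whole market is $O(n)$. Hence
\begin{equation}\label{eq:low2}
\Ex D_n\ge\frac\gamma n\,(\Sigma-Cn).
\end{equation}
By (\ref{eq:low1}) and (\ref{eq:low2}), either $\Ex D_n\ge\gamma_1n/2$ or
\[
\Ex D_n\ge\gamma(\tau/t_0)^\lambda-C=n^{\lambda/2-o(1)} .
\]
Since $\lambda$ can be arbitrarily close to $2\theta$, Property~\ref{P:main} follows.

\paragraph{The bound on $R_n$.} Fix a college $c$ and $\varepsilon\in(0,\lambda/2)$, and put $q=\lceil n^{\lambda/2-\varepsilon}\rceil$. By symmetry among colleges and Property~\ref{P:limit}(i), $A_0\le n^{-1/2}\log n$ with probability $1-o(1)$.

Let $T$ be the first index at which $A_k>\tau$, or the step is irregular, or $q$ low steps have been completed. Then (\ref{eq:escape}) gives $\Pb(A_T>\tau)=o(1)$. So with probability $1-o(1)$ the chain has at least $q$ low steps.

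These steps break distinct pairs with $a\le t_0$. The number of such pairs containing a given student is binomial with bounded mean. So with probability $1-o(1)$ no student is in more than $\log n$ of them, and $R_n\ge q/\log n$. Now let $\lambda$ approach $2\theta$ and $\varepsilon$ approach $0$. The matching upper bound in probability follows from $\Ex R_n\le n^{\theta+o(1)}$ and Markov's inequality. This proves Property~\ref{P:exit}. \qed

\end{document}
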